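# Health Care Provider Clustering From Means and Variance Bounds: An Exact Condition for the Oracle Property in Regular Designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Chernoff information | clustering | fusion penalty | oracle property | quasi-likelihood

## ABSTRACT

Quasi-likelihood clustering of health care providers is intended to use only the mean and variance of the outcome. Its existing oracle theorem, however, assumes sub-Gaussian errors and concerns an unidentified local minimizer. We determine when an estimator can find the true groups from a mean model and a known variance bound. We assume independent outcomes, bounded linear predictors, a fixed number of patient-level covariates, and $m$ providers of comparable size. The number of groups is unknown and at most $m/\{4(\log m)^3\}$, and all but boundedly many groups have at least $(\log m)^3$ members. In this setting, the oracle property is uniformly attainable if and only if $\sum_i e^{-I_i}/\sqrt{1+I_i}\to0$, where $I_i$ is a least favorable Chernoff information for provider $i$. The result covers binary, count, and continuous outcomes with smooth link and variance functions. For two fixed groups of comparable size with count outcomes and no covariates, the proposed procedure needs of order $\log m$ patients per provider. Global minimizers of the penalized quasi-likelihood need at least of order $m$ in the worst case.

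## 1 | Introduction

Hospitals and transplant centers are routinely compared through the risk-adjusted outcomes of their patients, usually with random or fixed effects models (Normand and Shahian 2007; He et al. 2013). The comparison is often reported as a few performance tiers. A wrong tier has consequences for providers and patients, so it is important to know how much data a correct classification requires.

Fusion methods let the data determine the tiers. Ma and Huang (2017) penalized pairwise differences of intercepts, and Liu et al. (2021) adapted this idea to repeated measures. Liu et al. (2024) combined it with the quasi-likelihood of Wedderburn (1974). Their Theorem 3.2 states that, with probability tending to one, the oracle estimator based on the true groups is a local minimizer of a penalized working objective. This leaves two gaps. First, the sub-Gaussian condition of that theorem excludes Poisson and negative binomial outcomes. Second, the data may not reveal which local minimizer is the oracle, as Stokell, Shah, and Tibshirani (2021) observed for the theorem of Ma and Huang.

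Stronger conclusions are known under stronger models. Stokell, Shah, and Tibshirani (2021) and Behdin et al. (2026) recover fused levels in linear models with sub-Gaussian and Gaussian errors, respectively. For one categorical predictor, their separation conditions are optimal up to constants. Sharp thresholds are known for Gaussian mixtures (Ndaoud 2022) and block models (Mossel, Neeman, and Sly 2016; Zhou and Li 2020), where the likelihood is specified. Zhang, Wang, and Zhu (2019) obtain robustness by clustering medians instead of means.

In this paper, we give a necessary and sufficient condition for the oracle property in the mean–variance model, under conditions (C1)–(C4) below. It determines both the leading constant and the $\log\log m$ correction in the required information. A test-based fusion procedure attains it without knowing the groups, their number, their effects, or the regression coefficients. To our knowledge, no such characterization was available. We also show that, with the working response evaluated at the true parameters, the local conclusion of Liu et al. (2024) needs only two moments, whereas global minimizers of their penalized quasi-likelihood can be far from optimal.

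Several tools come from earlier work. Tests between convex classes of distributions go back to Le Cam (1986); see also Birgé (2006) and Goldenshluger, Juditsky, and Nemirovski (2015). Pandit and Meyn (2006) studied large deviations over moment classes. Logarithms of quadratics appear in the mean estimator of Catoni (2012), and van Parys and Zwart (2026) derive optimal heavy-tailed mean estimators by convex analysis. Nishiyama (2021) found the least favorable pair for real-valued outcomes. The square-root factor is that of Bahadur and Ranga Rao (1960) and Talagrand (1995). Rounding a pilot estimate is Le Cam's device, and refining a rough partition by individual tests is standard for block models.

Section 2 presents the model and the procedure. Section 3 states the results, and Section 4 works out examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 | Model and Estimation

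### 2.1 | Model

Patient $j=1,\dots,n_i$ of provider $i=1,\dots,m$ has outcome $y_{ij}$ and nonrandom covariates $\mathbf x_{ij}\in\mathbb R^p$. The outcome space $\mathcal Y$ is a closed interval or a set of consecutive integers, bounded or not. Let $h$ be the inverse link, $V$ the variance function, and $\phi$ the dispersion. Put $v(\eta)=\phi V(h(\eta))$ and

$$\mathcal P(\eta)=\{\text{distributions on }\mathcal Y\text{ with mean }h(\eta)\text{ and variance at most }v(\eta)\}.$$

The distribution of $y_{ij}$ is an arbitrary member of $\mathcal P(\eta^0_{ij})$, where $\eta^0_{ij}=a_i^0+\mathbf x_{ij}^\top\boldsymbol\beta^0$. An unknown partition $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_K\}$ has $a_i^0=\delta_k^0$ for $i\in\mathcal G_k$. Write

$$b_m=\min_{k\ne l}|\delta_k^0-\delta_l^0|>0,\qquad N=\sum_in_i,\qquad n=\min_in_i,\qquad \ell=\log m .$$

The log quasi-likelihood is $Q(\eta,y)=\int^{h(\eta)}(y-t)/\{\phi V(t)\}\,dt$, with a fixed lower limit. The objective of Liu et al. (2024) is

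$$-\sum_{i,j}Q(a_i+\mathbf x_{ij}^\top\boldsymbol\beta,y_{ij})+\sum_{i<i'}p_\gamma(|a_i-a_{i'}|,\lambda).\tag{2.1}$$

The SCAD penalty $p_\gamma(t,\lambda)$ equals $\lambda t$ for $t\le\lambda$ and is constant for $t\ge\gamma\lambda$.

For distributions $P_0,P_1$ with densities $f_0,f_1$ and $0<s<1$, let $D_s(P_0,P_1)=-\log\int f_0^{1-s}f_1^s$. Let $D_s(\eta_0,\eta_1)$ be its infimum over $P_0\in\mathcal P(\eta_0)$ and $P_1\in\mathcal P(\eta_1)$. The information in provider $i$ for distinguishing two effects is

$$I_i(a,a';\boldsymbol\beta)=\max_{0<s<1}\sum_{j=1}^{n_i}D_s(a+\mathbf x_{ij}^\top\boldsymbol\beta,\;a'+\mathbf x_{ij}^\top\boldsymbol\beta).\tag{2.2}$$

Our results are expressed through

$$R_m=\sum_{i=1}^m\Psi(I_i),\qquad I_i=\min_{k\ne l}I_i(\delta_k^0,\delta_l^0;\boldsymbol\beta^0),\qquad \Psi(t)=\frac{e^{-t}}{\sqrt{1+t}} .\tag{2.3}$$

### 2.2 | Estimation Procedure

We first construct a substitute for the log-likelihood ratio. Fix $s$ and $\eta_0\ne\eta_1$. Write $\mu_u=h(\eta_u)$, $v_u=v(\eta_u)$, and $D=D_s(\eta_0,\eta_1)$. By Lemma A.1, there are quadratics $q_0,q_1$, positive on $\mathcal Y$, such that

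$$q_u(y)=1+\alpha_u(y-\mu_u)+\tau_u\{(y-\mu_u)^2-v_u\},\quad \tau_u\ge0,\qquad q_0^{1-s}q_1^s\ge e^{D}\ \text{ on }\mathcal Y .\tag{2.4}$$

They maximize $\inf_{\mathcal Y}\{(1-s)\log q_0+s\log q_1\}$, a concave function of four coefficients whose maximum is $D$. Let $\psi(y)$ be the point nearest zero in the nonempty interval

$$\left[\frac{D-\log q_1(y)}{1-s},\ \frac{\log q_0(y)-D}{s}\right].\tag{2.5}$$

For $a<a'$, take a maximizing $s$ in (2.2), form the score $\psi_{ij}$ of each patient, and put

$$L_i(a,a')=\sum_j\psi_{ij}(y_{ij}),\qquad L_i(a',a)=-L_i(a,a').$$

The second definition agrees with (2.5) after exchanging $q_0$ with $q_1$ and $s$ with $1-s$. Positive values favor the second argument.

The procedure uses the intervals $\mathcal A$ and $\mathcal H$ of condition (C2), and the scales

$$d_0=\sqrt{\ell/n},\qquad r=d_0\ell^{-1/4},\qquad \omega=d_0/\ell .$$

Let $\Gamma$ and $\Gamma'$ be the grids in $\mathcal A$ that start at its left endpoint and have spacings $r$ and $\omega$.

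**ALGORITHM 1 | Test-based fusion of providers.**

1. *Pilot.* Extend $h$ linearly outside $\mathcal H$, matching value and slope. With $e_{ij}=y_{ij}-h(a_i+\mathbf x_{ij}^\top\boldsymbol\beta)$, solve $\sum_je_{ij}=0$ for all $i$ and $\sum_{i,j}\mathbf x_{ij}e_{ij}=\mathbf 0$. Round $\boldsymbol\beta$ to $\tilde{\boldsymbol\beta}\in\omega\mathbb Z^p$. Let $\tilde a_i$ solve $\sum_je_{ij}=0$ at $\tilde{\boldsymbol\beta}$. Below, $L_i$ and $\tilde I_i(a,a')=I_i(a,a';\tilde{\boldsymbol\beta})$ are computed at $\tilde{\boldsymbol\beta}$.
2. *Candidate effects.* Call distinct $a,a'\in\Gamma$ *separated* if $\sum_i\exp\{-(1+\ell^{-1/8})\tilde I_i(a,a')\}\le1$. Let $\mathcal S_i$ contain each $a\in\Gamma$ such that $L_i(a,a')<\tilde I_i(a,a')/2$ for all $a'$ separated from $a$.
3. *Fusion.* Provider $i$ votes for the point of $\Gamma$ nearest $\tilde a_i$ if that point is in $\mathcal S_i$, and otherwise abstains. Choose a point $z_k$ with the most votes from remaining providers. Remove all remaining providers with $z_k\in\mathcal S_i$ as a group $\tilde{\mathcal G}_k$. Repeat until none remain.
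4. *Reassignment.* Call $\tilde{\mathcal G}_k$ *large* if it has at least $\ell^3/2$ members. For each large group, clip its $\tilde a_i$ to $[z_k-d_0,z_k+d_0]$, average them, and round to $\tilde\delta_k\in\Gamma'$. Move each member $i$ of a large group to the large group $k$, if there is one, for which $L_i(\tilde\delta_k,\tilde\delta_l)<0$ for all other large groups $l$. Call the resulting partition $\widehat{\mathcal G}$.
5. *Refit.* Maximize the quasi-likelihood with one effect per group of $\widehat{\mathcal G}$, obtaining $(\widehat{\boldsymbol a},\widehat{\boldsymbol\beta})$.

Ties and nonexistence of a maximizer in Step 5 are resolved by fixed rules. If another step is undefined, an arbitrary partition is returned. The number of problems (2.2) is polynomial in $N$, and we treat them as solved exactly.

## 3 | Theoretical Properties

The oracle estimator $(\widehat{\boldsymbol a}^{or},\widehat{\boldsymbol\beta}^{or})$ is the result of Step 5 applied to $\mathcal G$. Limits are taken as $m\to\infty$. Designs, parameters, and distributions may vary with $m$, and $c,C$ denote positive constants that do not. We use the following conditions.

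(C1) The outcomes are independent, and the distribution of $y_{ij}$ belongs to $\mathcal P(\eta_{ij}^0)$. The objects $\mathcal Y,h,V,\phi$ are fixed and known.

(C2) There are fixed, known compact intervals $\mathcal A$ and $\mathcal H$ such that every $\delta_k^0\in\mathcal A$, and $a+\mathbf x_{ij}^\top\boldsymbol\beta\in\mathcal H$ whenever $a\in\mathcal A$ and $\|\boldsymbol\beta-\boldsymbol\beta^0\|\le c$. On $\mathcal H$, the function $h$ is twice continuously differentiable, $h'>0$, $\inf\mathcal Y<h<\sup\mathcal Y$, and $v$ is positive and Lipschitz. For integer outcomes, $v>\langle h\rangle(1-\langle h\rangle)$, where $\langle h\rangle$ is the fractional part of $h$.

(C3) The dimension $p$ is fixed, $\|\mathbf x_{ij}\|\le C$, and $n_i\le Cn$. The smallest eigenvalue of $\sum_{i,j}(\mathbf x_{ij}-\bar{\mathbf x}_i)(\mathbf x_{ij}-\bar{\mathbf x}_i)^\top$ is at least $cN$, where $\bar{\mathbf x}_i$ is the provider average.

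(C4) We have $2\le K\le m/(4\ell^3)$, and at most $C$ groups have fewer than $\ell^3$ members.

The last part of (C2) says that $v$ exceeds the smallest variance possible on the integers. It holds for $V(\mu)=\mu$ with $\phi\ge1$. For binary outcomes, take $V(\mu)=\mu(1-\mu)$ and $\phi=2$; the class $\mathcal P(\eta)$ is still a single Bernoulli distribution.

Condition (C4) permits singleton groups. For $K\ge2$, it follows from the requirement $|\mathcal G_{\min}|\gg\sqrt{(K+p)N\log m}$ that Liu et al. (2024) place on the smallest group size. Independence, (C2), and (C3) include restrictions that they do not impose.

**Theorem 3.1.** *Assume (C1)–(C4). If $R_m\to0$, then Algorithm 1 satisfies*

$$P\left\{\widehat{\mathcal G}=\mathcal G,\ (\widehat{\boldsymbol a},\widehat{\boldsymbol\beta})=(\widehat{\boldsymbol a}^{or},\widehat{\boldsymbol\beta}^{or})\right\}\to1 .$$

In particular, every limit distribution of the oracle estimator carries over to the proposed estimator. The next result shows that the condition on $R_m$ cannot be weakened.

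**Theorem 3.2.** *Fix a design and parameters $\boldsymbol\delta^0,\boldsymbol\beta^0$ satisfying (C2), with $2\le K\le m/(4\ell^3)$. Let $\widehat{\mathcal G}$ be any estimator, which may use $K$, $\boldsymbol\delta^0$, and $\boldsymbol\beta^0$. There are an allocation with all $|\mathcal G_k|\ge\ell^3$ and distributions satisfying (C1) such that*

$$P(\widehat{\mathcal G}=\mathcal G)\le\exp(-cR_m).$$

*Here $c$ depends only on $\mathcal Y,h,v,\mathcal H$. If $\mathcal Y$ is unbounded, the variances can be taken equal to $v(\eta_{ij}^0)$.*

**Corollary 3.1.** *Fix sequences of designs and parameters satisfying (C2), (C3), and $2\le K\le m/(4\ell^3)$. Some estimator has $P(\widehat{\mathcal G}=\mathcal G)\to1$ uniformly over the distributions in (C1) and the allocations in (C4) if and only if $R_m\to0$. When all $I_i$ equal $I$, this condition is*

$$I-\log m+\tfrac12\log\log m\to\infty .$$

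We now return to the fusion penalty. The theorem of Liu et al. (2024) concerns the working objective

$$\tfrac12(\mathbf z-\mathbf A\boldsymbol a-\mathbf X\boldsymbol\beta)^\top\mathbf W(\mathbf z-\mathbf A\boldsymbol a-\mathbf X\boldsymbol\beta)+\sum_{i<i'}p_\gamma(|a_i-a_{i'}|,\lambda),\tag{3.1}$$

where $\mathbf A$ holds the provider indicators. We evaluate the working response and the diagonal weights at the truth:

$$z_{ij}=\eta^0_{ij}+\frac{y_{ij}-h(\eta^0_{ij})}{h'(\eta^0_{ij})},\qquad w_{ij}=\frac{h'(\eta^0_{ij})^2}{v(\eta^0_{ij})}.$$

Let $\mathbf U$ consist of the true group indicators and $\mathbf X$.

**Proposition 3.1.** *Assume (C1), $0<w_{ij}\le C$, and $\lambda_{\min}(\mathbf U^\top\mathbf W\mathbf U)\ge c|\mathcal G_{\min}|$. Suppose $\lambda\gg\sqrt N/|\mathcal G_{\min}|$ and $b_m\ge(\gamma+c)\lambda$. With probability tending to one, the weighted least squares fit on the true groups is a local minimizer of (3.1).*

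Here $K$ and $p$ may diverge. Relative to the earlier theorem, the tail condition is removed, and the lower bound on $\lambda$ is smaller by the factor $\sqrt{(K+p)\log m}$. The proposition applies even with bounded $n_i$, where $R_m$ is of order $m$ and uniform recovery is impossible. Global minimization does not reach the threshold either.

**Proposition 3.2.** *Assume (C2), with $\mathcal Y$ unbounded above, no covariates, and $n_i=n=o(m)$. Let there be two groups, with effects not depending on $m$ and sizes of order $m$. There are distributions satisfying (C1), with variances equal to $v(\eta^0_{ij})$, such that, with probability tending to one, no global minimizer of (2.1) has the true groups. This holds simultaneously for all tuning parameters and all penalties invariant under permutations of the providers.*

In this setting, Theorem 3.1 applies as soon as $n\ge C\log m$ for a sufficiently large $C$.

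## 4 | Examples

The recovery statements in this section assume the conditions of Corollary 3.1.

**Example 1.** For binary outcomes, let $\mu_{ijk}=h(\delta_k^0+\mathbf x_{ij}^\top\boldsymbol\beta^0)$. Then

$$I_i=\min_{k\ne l}\max_s\sum_j-\log\left\{\mu_{ijk}^{1-s}\mu_{ijl}^s+(1-\mu_{ijk})^{1-s}(1-\mu_{ijl})^s\right\}.$$

Corollary 3.1 thus gives the exact condition for the logistic provider model, including the effect of each provider's case mix.

**Example 2.** Let $\mathcal Y=\mathbb R$. Put $\Delta=\mu_1-\mu_0$, $\chi=(v_1-v_0)/\Delta$, and

$$T=\sqrt{\Delta^2+\chi^2+2(v_0+v_1)},\qquad \pi_0=\frac12-\frac{\chi+\Delta}{2T},\qquad \pi_1=\frac12-\frac{\chi-\Delta}{2T}.$$

The unique minimizing pair is supported on $\mu_0-T\pi_0$ and $\mu_0+T(1-\pi_0)$, and

$$D_s(\eta_0,\eta_1)=-\log\{\pi_0^{1-s}\pi_1^s+(1-\pi_0)^{1-s}(1-\pi_1)^s\}.\tag{4.1}$$

This formula is due to Nishiyama (2021); Section A.5 verifies it in our setting. With the identity link, $V\equiv1$, and $n_i=n$, recovery is uniformly attainable exactly when

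$$n\log\left(1+\frac{b_m^2}{4\phi}\right)-2\log m+\log\log m\to\infty .$$

For normal errors with known parameters, the normal tail gives the same condition with first term $nb_m^2/(4\phi)$. Expanding the logarithm shows that the two conditions agree if $n\ge c(\log m)^2$. If $n=o((\log m)^2)$, their first terms differ by a diverging amount at the threshold.

**Example 3.** For counts, $D_s$ is at least (4.1), with equality exactly when both support points belong to $\mathcal Y$. Take $V(\mu)=\mu$ and $\phi=1$. Means 3 and 4 give support points 2 and 6. The information per patient is then about $0.0347$, compared with $0.0359$ for Poisson distributions. Means 1 and 2 give support points $2\pm\sqrt2$, so knowing that the outcome is an integer strictly increases the information.

## 5 | Discussion

Under (C1)–(C4), the single quantity $R_m$ decides whether providers can be grouped correctly from a mean model and a variance bound. Ignorance of the number of groups and of the parameters does not change the condition. The estimator that attains it is not a minimizer of the SCAD objective, and Proposition 3.2 explains why global minimization of that objective cannot serve.

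The exact statement uses a known $\phi$. If only a consistent $\widehat\phi$ is available, fix $\varepsilon>0$ and use the smallest multiple of $\varepsilon$ above $\widehat\phi+\varepsilon$. With probability tending to one, this is one of at most four values in $[\phi,\phi+3\varepsilon]$. Theorem 3.1 applies to each, provided $R_m$ computed at $\phi+3\varepsilon$ tends to zero.

We have not obtained the exact condition for unknown dispersion, diverging $p$, provider-level covariates, very unequal provider sizes, or dependent outcomes. The scales in Algorithm 1 were chosen for the asymptotic argument, and its finite-sample performance has not been studied.

## Appendix

### A.1 | Auxiliary Lemmas

Condition (C2) is assumed in this section, and all linear predictors lie in $\mathcal H$.

**Lemma A.1.** *Let $d=|\eta_1-\eta_0|>0$ and $D=D_s(\eta_0,\eta_1)$.*

*(a) We have $cs(1-s)d^2\le D\le Cs(1-s)d^2$.*

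*(b) A pair satisfying (2.4) exists.*

*For $s\in[s_0,1-s_0]$ and any such pair, the following hold with constants depending also on $s_0>0$.*

*(c) If $P\in\mathcal P(\eta_0+t)$, then $E_Pe^{s\psi+D}\le E_Pq_0\le1+Cd|t|$.*

*(d) We have $D_s(\eta_0+t_0,\eta_1+t_1)\ge D-Cd|t_0-t_1|-Cd^2|t_0|$.*

*(e) We have $|\psi|\le C$ on $\mathcal Y$.*

*Proof.* We first construct reference distributions. Choose a finite grid $\mathcal Y_0\subset\mathcal Y$ extending strictly beyond $h(\mathcal H)$ on both sides. Use consecutive integers in the integer case and a sufficiently fine grid otherwise. Mix a small fixed multiple of the uniform distribution on $\mathcal Y_0$ with a distribution on two adjacent grid points, chosen so that the mixture has mean $h(\eta)$. By (C2) and compactness, this gives $P^\eta$ with all masses at least $c$ and variance at most $v(\eta)-c$.

Moving mass between the two extreme grid points shifts the mean by any sufficiently small amount. Hence, for $|t_0|,|t_1|\le c$, there are $P_0^*,P_1^*$ on $\mathcal Y_0$, with masses bounded below, such that

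$$E_{P_u^*}y=\mu_u+t_u,\qquad E_{P_u^*}(y-\mu_u)^2\le v_u-c,$$

and whose masses differ by at most $C(d+|t_0-t_1|)$. To obtain the last property, use two shifts of $P^{\eta_0}$ when $d$ is small, and shifts of $P^{\eta_0}$ and $P^{\eta_1}$ otherwise. The function $s\mapsto-D_s(P_0^*,P_1^*)$ vanishes at 0 and 1, and its second derivative is a variance of the log mass ratio. Therefore

$$D_s(P_0^*,P_1^*)\le Cs(1-s)\{d^2+(t_0-t_1)^2\}.\tag{A.1}$$

(a) Taking $t_0=t_1=0$ gives the upper bound. For any $P_u\in\mathcal P(\eta_u)$, the Cauchy–Schwarz inequality gives

$$(\mu_1-\mu_0)^2=\Big\{\int(y-\mu_0)(f_1-f_0)\Big\}^2\le C\int(\sqrt{f_1}-\sqrt{f_0})^2\le CD_{1/2}(P_0,P_1).$$

Since $D_s(P_0,P_1)$ is nonnegative and concave in $s$, it is at least $2\min(s,1-s)D_{1/2}(P_0,P_1)$.

(b) Let $F$ be the supremum of $\int f_0^{1-s}f_1^s$ over pairs of finite measures on $\mathcal Y$ with given masses, given first moments, and given upper bounds on the second moments. As a function of these six quantities, $F$ is finite, nonnegative, concave, and positively homogeneous on a convex cone. The reference distributions show that

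$$(1,\mu_0,\mu_0^2+v_0,\,1,\mu_1,\mu_1^2+v_1)$$

is an interior point. There $F=e^{-D}$. Thus a linear function dominates $F$ and equals it at this point. Its coefficients on the second-moment bounds are nonnegative, since $F\ge0$ and those bounds may increase indefinitely.

Let $B_0$ and $B_1$ be the contributions of the first and last three coordinates at this point. Scaling the first measure gives $t^{1-s}e^{-D}\le tB_0+B_1$, with equality at $t=1$. Hence $B_0=(1-s)e^{-D}$ and $B_1=se^{-D}$. Define $q_u(y)$ by applying block $u$ of the linear function to $(1,y,y^2)$ and dividing by $B_u$. It has the form in (2.4). Point masses of sizes $t_0,t_1>0$ at $y\in\mathcal Y$ give

$$t_0^{1-s}t_1^s\le e^{-D}\{(1-s)t_0q_0(y)+st_1q_1(y)\}.$$

Letting $t_u\to\infty$ shows that $q_u(y)>0$. Taking $t_u=1/q_u(y)$ proves (2.4).

(c) By (2.4), Hölder's inequality, and $\log x\le x-1$, any $P_0,P_1$ on $\mathcal Y$ with finite variances satisfy

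$$D_s(P_0,P_1)\ge D-(1-s)(E_{P_0}q_0-1)-s(E_{P_1}q_1-1).\tag{A.2}$$

Apply this to $P_0^*,P_1^*$ and use (A.1):

$$c\{(1-s)\tau_0+s\tau_1\}-(1-s)\alpha_0t_0-s\alpha_1t_1\le C\{d^2+(t_0-t_1)^2\}.$$

The choices $(t_0,t_1)=(0,0)$, $(\pm cd,0)$, $(0,\pm cd)$, and $\pm(c,c)$ yield

$$\tau_u\le Cd^2,\qquad|\alpha_u|\le Cd,\qquad|(1-s)\alpha_0+s\alpha_1|\le Cd^2.\tag{A.3}$$

For $P_u\in\mathcal P(\eta_u+t_u)$, put $\Delta_u=h(\eta_u+t_u)-h(\eta_u)$. Then

$$E_{P_u}q_u-1\le\alpha_u\Delta_u+Cd^2|t_u|.\tag{A.4}$$

Together with (2.5), this proves (c).

(d) We have $|\Delta_1-\Delta_0|\le C(|t_1-t_0|+d|t_0|)$. Insert (A.4) in (A.2), use (A.3), and take the infimum over $P_0,P_1$.

(e) By (2.5), it suffices to bound $q_0$ and $q_1$ below on $\mathcal Y$. By symmetry, consider $q_0$. Let $\kappa$ be a large constant, $y\in\mathcal Y$, and $z=|y-\mu_0|$. If $z\le\kappa/d$, then (A.3) bounds $q_1(y)$ above, and (2.4) bounds $q_0(y)$ below.

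Suppose instead that $z>\kappa/d$ and $q_0(y)\le1$. Since $q_0$ is convex and $q_0(\mu_0)\le1$, we have $q_0\le1$ between $\mu_0$ and $y$. For large $\kappa$, this segment has length at least 10. It contains points of $\mathcal Y$ within distance 1 of $\mu_0$ and of its midpoint. At these two points and at $y$, we have $0<q_0\le1$. Lagrange interpolation gives $|\alpha_0|\le C/z$ and $\tau_0\le C/z^2$, with an absolute constant. Taking $P_0=P_1\in\mathcal P(\eta_1)$ in (A.2) now gives $D\le Cd^2/\kappa$. This contradicts (a) for large $\kappa$. ∎

By part (a), every maximizing $s$ in (2.2) lies in a fixed interval $[s_0,1-s_0]$ with $s_0>0$, and

$$cn_i(a-a')^2\le I_i(a,a';\boldsymbol\beta)\le Cn_i(a-a')^2.\tag{A.5}$$

We use two facts about a sum $S$ of independent variables bounded in absolute value by $B$. First, by the Berry–Esseen theorem, its distribution function is within $CB/\sigma$ of the normal one with the same mean and variance $\sigma^2$. Second, $\Lambda(\theta)=\log Ee^{\theta S}$ satisfies

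$$\Lambda''(\theta)\le e^{2B}\Lambda''(\theta')\qquad\text{if }|\theta-\theta'|\le1.\tag{A.6}$$

Indeed, $\Lambda''$ is a sum of exponentially tilted variances, and the two tilts of each summand have density ratio at most $e^{2B}$.

**Lemma A.2.** *Fix $i$, $a\ne a'$, and a nonrandom $\boldsymbol\beta$. Write $d=|a-a'|$, $I=I_i(a,a';\boldsymbol\beta)$, and $L=L_i(a,a')$, with associated maximizer $s$.*

*(a) Assume (C1) and $|\eta^0_{ij}-a-\mathbf x_{ij}^\top\boldsymbol\beta|\le\zeta\le C$ for all $j$. Put $I^-=I-Cn_id\zeta$. Then $P(L\ge u)\le\exp(-I^--su)$ for all $u$. If $I^-\ge0$, then $P(L\ge0)\le C\Psi(I^-)$.*

*(b) There are product distributions for the outcomes of provider $i$, belonging to the model at $(a,\boldsymbol\beta)$ and $(a',\boldsymbol\beta)$, whose densities satisfy $\int\min(f_0,f_1)\ge c\Psi(I)$.*

*Proof.* (a) By Lemma A.1(c,e), $S=sL+I^-$ is a sum of independent variables bounded by a constant $B$, and $Ee^S\le1$. Markov's inequality gives the first claim.

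For the second, we may assume $t=I^-\ge1$. Put $\sigma^2=\Lambda''(1)$. If $\sigma^2\le te^{-2B}/2$, then (A.6) gives $\Lambda(2)\le2\Lambda(1)+t/2\le t/2$, so $P(S\ge t)\le e^{-3t/2}$. Otherwise, tilt by $e^S$. By the Berry–Esseen theorem, every unit interval has tilted probability at most $C/\sqrt t$. Thus

$$P(S\ge t)\le e^{\Lambda(1)}\sum_{k\ge0}e^{-t-k}\,C/\sqrt t\le C\Psi(t).$$

(b) Each $\mathcal P(\eta)$ is convex and weakly compact, because bounded second moments give tightness and uniform integrability of $y$. The function $D_s(P_0,P_1)$ is jointly convex and weakly lower semicontinuous (van Erven and Harremoës 2014). Hence $\exp\{-\sum_jD_\theta(P_{0j},P_{1j})\}$ is quasi-concave and upper semicontinuous on a compact convex set of distributions, and convex and continuous in $\theta\in(0,1)$. Under these conditions, Sion's (1958) theorem permits exchanging the maximum over distributions with the infimum over $\theta$.

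There are therefore admissible pairs with $\sum_jD_\theta(P_{0j},P_{1j})\le I$ for every $\theta$. At $\theta=s$, equality holds and each pair attains its infimum $D$. For any such minimizing pair,

$$e^{-D}=\int f_0^{1-s}f_1^s\le(E_{P_0}e^{s\psi})^{1-s}(E_{P_1}e^{-(1-s)\psi})^s\le e^{-D}.\tag{A.7}$$

Both expectations are at most $e^{-D}$, so both equal it. Equality in Hölder's inequality then gives $f_1=e^\psi f_0$.

Thus $L$ is the log-likelihood ratio of the two products. Under the first product, $\Lambda(\theta)=\log Ee^{\theta L}$ has its minimum $-I$ at $s$. After tilting by $e^{sL}$, the variable $L$ has mean zero and variance $\sigma^2=\Lambda''(s)$. By (A.6) and Taylor's formula, $0=\Lambda(0)\ge-I+c\sigma^2$. Writing $\tilde E$ for the tilted expectation, the product densities satisfy

$$\int\min(f_0,f_1)=e^{-I}\tilde E\min\{e^{-sL},e^{(1-s)L}\}\ge e^{-I}\tilde Ee^{-|L|}.$$

Choose a large constant $\kappa$. If $\sigma\le\kappa$, Jensen's inequality gives $\tilde Ee^{-|L|}\ge e^{-\kappa}$. If $\sigma>\kappa$, the Berry–Esseen theorem gives $|L|\le\kappa$ tilted probability at least $(c\kappa-C)/\sigma\ge1/\sigma$. Since $\sigma^2\le CI$, the claim follows. ∎

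### A.2 | Proof of Theorem 3.1

Take $m$ large enough that $R_m\le1$. By (A.5), $m\Psi(Cnb_m^2)\le1$. Since $b_m$ is bounded,

$$b_m\ge cd_0,\qquad n\ge c\ell,\qquad 1/n\le C\omega.\tag{A.8}$$

**Step 1: The pilot.** Let $\epsilon_{ij}=y_{ij}-h(\eta_{ij}^0)$. The extended $h$ has a Lipschitz derivative bounded above and away from zero. By (C3), the pilot equations are the stationarity equations of a strongly convex function. Denote their solution by $\bar{\boldsymbol\beta}$, with fitted predictors $\bar{\boldsymbol\eta}$. If $\Pi$ projects onto the columns of $(\mathbf A,\mathbf X)$, these equations imply

$$c\|\bar{\boldsymbol\eta}-\boldsymbol\eta^0\|^2\le\boldsymbol\epsilon^\top(\bar{\boldsymbol\eta}-\boldsymbol\eta^0)\le\|\Pi\boldsymbol\epsilon\|\,\|\bar{\boldsymbol\eta}-\boldsymbol\eta^0\|.$$

Since $E\|\Pi\boldsymbol\epsilon\|^2\le C(m+p)$, we get $\|\bar{\boldsymbol\eta}-\boldsymbol\eta^0\|^2=O_p(m)$.

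Let $\check{\mathbf x}_{ij}$ be the covariates centered within providers with weights $h'(\eta_{ij}^0)$. Expanding $\sum_{i,j}\check{\mathbf x}_{ij}\{y_{ij}-h(\bar\eta_{ij})\}=\mathbf 0$ gives

$$\sum_{i,j}h'(\eta_{ij}^0)\check{\mathbf x}_{ij}\check{\mathbf x}_{ij}^\top(\bar{\boldsymbol\beta}-\boldsymbol\beta^0)=\sum_{i,j}\check{\mathbf x}_{ij}\epsilon_{ij}+O_p(m).$$

By (C3) and (A.8), $\|\bar{\boldsymbol\beta}-\boldsymbol\beta^0\|=O_p(N^{-1/2}+n^{-1})=O_p(\omega)$.

With probability arbitrarily close to one, $\tilde{\boldsymbol\beta}$ is therefore one of the boundedly many lattice points within $M\omega$ of $\boldsymbol\beta^0$, for a fixed $M$. By a union bound, it suffices to prove success when the algorithm is run with any one such *nonrandom* value. We do so, allowing constants to depend on $M$. Statistics of different providers are now independent, and separation is a nonrandom relation.

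Put $Z_i=\tilde a_i-a_i^0$ and $h_i(a)=n_i^{-1}\sum_jh(a+\mathbf x_{ij}^\top\tilde{\boldsymbol\beta})$. Then $h_i(\tilde a_i)-h_i(a_i^0)=\bar\epsilon_i+O(\omega)$. The lower bound on $h_i'$, followed by Taylor's formula, gives

$$EZ_i^2\le C/n,\qquad|EZ_i|\le C(\omega+EZ_i^2)\le C\omega.\tag{A.9}$$

**Step 2: The candidate sets.** Define the *core* of group $k$ as $\Gamma_k=\Gamma\cap[\delta_k^0-3r,\delta_k^0+3r]$. The cores are nonempty, disjoint, and have at most seven points each. By (A.5), separated points are at least $cd_0$ apart, and points at least $Cd_0$ apart are separated.

Points $a,a'$ in different cores are also separated. Indeed, Lemma A.1(d), (A.5), and (A.8) give $\tilde I_i(a,a')\ge(1-C\ell^{-1/4})I_i$. Since $I_i\ge c\ell$, it follows that $\exp\{-(1+\ell^{-1/8})\tilde I_i(a,a')\}\le\Psi(I_i)$, and these terms sum to at most 1.

We claim that, for a constant $\kappa$ and with probability tending to one,

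$$\Gamma_k\subset\mathcal S_i\subset[\delta_k^0-\kappa d_0,\delta_k^0+\kappa d_0]\qquad\text{for all }k\text{ and }i\in\mathcal G_k.\tag{A.10}$$

Let $i\in\mathcal G_k$, $a\in\Gamma_k$, and let $a+d$ be separated from $a$. Apply Lemma A.2(a) with $\zeta=Cr=o(|d|)$. With $c_1=s_0/7$,

$$P\{L_i(a,a+d)\ge\tilde I_i(a,a+d)/2\}\le\exp\{-(1+3c_1)\tilde I_i(a,a+d)\}.$$

Divide $\mathcal A$ into a fixed number of sufficiently short intervals. For each interval and each $d$, choose one separated pair $(a_*,a_*+d)$ with $a_*$ in the interval, if there is one. By Lemma A.1(d) and (A.5), the last bound is at most $\exp\{-(1+2c_1)\tilde I_i(a_*,a_*+d)\}$ whenever $a$ is in that interval.

Sum over all providers and their core points in the interval. Separation of $(a_*,a_*+d)$ and (A.5) bound the sum by $7e^{-cnd^2}$. The further sum over intervals and nonzero $d\in r\mathbb Z$ tends to zero, since $nr^2=\sqrt\ell$. This proves the first inclusion.

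For the same $i,a,d$, the event $a+d\in\mathcal S_i$ implies $L_i(a,a+d)>-\tilde I_i(a,a+d)/2$. Lemma A.2(a) therefore gives

$$P(a+d\in\mathcal S_i)\le e^{-cnd^2}.\tag{A.11}$$

The sum of the right side over $d\in r\mathbb Z$ with $|d|\ge ud_0$ is at most $m^{-cu^2/2}$, for any $u>0$. A large $\kappa$ and a union bound over $i$ prove the second inclusion.

Call $i\in\mathcal G_k$ *ambiguous* if $\mathcal S_i$ meets another core, and *stray* if $|Z_i|>r$. By (A.11) and (A.9), these events have probabilities at most $m^{-c}$ and $C\ell^{-1/2}$. With probability tending to one, both of the following hold.

- (i) Every group $\mathcal G_k$ has at most $|\mathcal G_k|/\ell$ ambiguous members and at most $|\mathcal G_k|\ell^{-1/4}$ strays.
- (ii) There is no ambiguous member in any group of size at most $16\ell^3$ whose effect is within $2\kappa d_0$ of the effect of a group of size less than $\ell^3$.

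For (i), a sum of independent indicators with mean $\nu$ is at least $u>\nu$ with probability at most $(e\nu/u)^u$. Each group of size at least $\ell^3$ thus fails with probability at most $2e^{-\ell^2}$. Markov's inequality handles the boundedly many other groups. Statement (ii) concerns only $O(\ell^3)$ providers, by (C4) and (A.8).

**Step 3: Fusion.** Work on (A.10), (i), and (ii). By (A.8), any grid point belongs to candidate sets from at most $M_0$ groups, for a constant $M_0$.

Call a group *found* once a point of its core has been chosen. Suppose inductively that all choices so far lie in distinct cores. The found groups have been removed entirely, and the others have lost only ambiguous members. Let $g$ be the largest original size of an unfound group.

At least $7g/8$ members of that group remain and are not stray. They vote in its core, so the winning point has at least $g/8$ votes. Strays give it at most $M_0g\ell^{-1/4}\le g/16$ votes. Hence it lies in the core of an unfound group $k$ with $|\mathcal G_k|\ge g/16$. This round removes all remaining members of $\mathcal G_k$ and at most $M_0g/\ell$ ambiguous members of other groups.

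The induction yields exactly $K$ groups, which can be labeled so that

$$z_k\in\Gamma_k,\qquad|\tilde{\mathcal G}_k\,\triangle\,\mathcal G_k|\le C|\mathcal G_k|/\ell.\tag{A.12}$$

If $\tilde{\mathcal G}_k$ is not large, then $|\mathcal G_k|<\ell^3$. Any missing or extra member would be an ambiguous provider of the kind excluded by (ii), so $\tilde{\mathcal G}_k=\mathcal G_k$. Consequently, the large groups together consist exactly of the corresponding true groups. Each of these has $|\mathcal G_k|\ge\ell^3/3$.

**Step 4: The refined effects.** Fix a true group of size at least $\ell^3/3$ and a point $z\in\Gamma_k$. Clipping $\tilde a_i$ to $[z-d_0,z+d_0]$ changes it by at most

$$|Z_i|\,1(|Z_i|>d_0/2)\le2Z_i^2/d_0.$$

Since $1/(nd_0)=\omega$, (A.9) shows that the clipped value minus $\delta_k^0$ has mean $O(\omega)$ and variance $O(1/n)$. Its absolute value is at most $2d_0$. By Bernstein's inequality, its average over $\mathcal G_k$ exceeds $C\omega$ in absolute value with probability at most $2\exp(-c|\mathcal G_k|/\ell)$. This is $o(1)$ after summing over $k$ and $z$.

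By (A.12), averaging over $\tilde{\mathcal G}_k$ instead changes the result by $O(d_0/\ell)=O(\omega)$. Thus, with probability tending to one, every large group has

$$\tilde\delta_k\in\Gamma_k':=\Gamma'\cap[\delta_k^0-C\omega,\delta_k^0+C\omega].$$

These sets are nonrandom and of bounded size.

**Step 5: Reassignment.** Let $i\in\mathcal G_k$, $l\ne k$, $a\in\Gamma_k'$, $a'\in\Gamma_l'$, and $d=|\delta_k^0-\delta_l^0|$. Since $n\omega=1/d_0$, Lemmas A.1(d) and A.2(a) give

$$P\{L_i(a,a')\ge0\}\le C\Psi\{I_i(\delta_k^0,\delta_l^0;\boldsymbol\beta^0)-Cd/d_0\}.$$

Take a large constant $\kappa'$. There are boundedly many $l$ with $d\le\kappa'd_0$, and each contributes at most $C\Psi(I_i)$. Every other $l$ contributes at most $Ce^{-cnd^2}$. By (A.8), those terms sum to $O(m^{-2})$.

A union bound shows that all these statistics are negative, except with probability $O(R_m+m^{-1})=o(1)$. Each member of a large group then qualifies for its true group. By antisymmetry of $L_i$, it qualifies for no other. Hence $\widehat{\mathcal G}=\mathcal G$, and the refit is the oracle estimator. ∎

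### A.3 | Proofs of Theorem 3.2 and Corollary 3.1

Let $\mathcal J$ contain the $\lceil m/2\rceil$ providers with the largest $\Psi(I_i)$. Allocate the others to the $K$ groups as evenly as possible, with fixed admissible distributions. Each group receives at least $\ell^3$ of them.

Independently assign each $i\in\mathcal J$, with equal probabilities, to one of two groups attaining $I_i$. Use the distributions of Lemma A.2(b). Because every group has members with fixed labels, recovering the partition recovers all labels. The posterior distribution of the labels is a product, and the Bayes error for label $i$ is $\frac12\int\min(f_0,f_1)\ge c\Psi(I_i)$. The average success probability is therefore at most

$$\prod_{i\in\mathcal J}\{1-c\Psi(I_i)\}\le\exp(-cR_m/2).$$

Some allocation has success probability no larger than this average.

If $\mathcal Y$ is unbounded, there are two-point distributions on $\mathcal Y$ with mean $h(\eta)$ and arbitrarily large variance. Mixing with one of them raises any smaller variance to exactly $v(\eta)$, with an arbitrarily small change in total variation. Since $N$ is finite and $R_m>0$, the bound persists after halving $c$. This proves Theorem 3.2.

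Necessity in Corollary 3.1 follows at once. Theorem 3.1 holds along every admissible sequence of allocations and distributions, so its convergence is uniform. Finally, $m\Psi(I)\to0$ is equivalent to $I+\frac12\log(1+I)-\ell\to\infty$, and hence to $I-\ell+\frac12\log\ell\to\infty$. ∎

### A.4 | Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $\widehat{\boldsymbol\theta}=(\widehat{\boldsymbol\delta},\widehat{\boldsymbol\beta})$ be the weighted least squares fit, and let $\mathbf S=\mathbf A^\top\mathbf W(\mathbf z-\mathbf U\widehat{\boldsymbol\theta})$. The covariance of $\mathbf W^{1/2}(\mathbf z-\boldsymbol\eta^0)$ is at most the identity, and the weighted residual is an orthogonal projection of this vector. Hence

$$E\|\mathbf S\|^2\le\operatorname{tr}(\mathbf A^\top\mathbf W\mathbf A)\le CN,\qquad E\|\widehat{\boldsymbol\delta}-\boldsymbol\delta^0\|^2\le\frac{CK}{|\mathcal G_{\min}|}\le\frac{CN}{|\mathcal G_{\min}|^2}.$$

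With probability tending to one, $\|\mathbf S\|_\infty<\lambda|\mathcal G_{\min}|/2$ and all fitted gaps exceed $\gamma\lambda$.

Perturb the provider effects by sufficiently small $u_i$, and perturb $\boldsymbol\beta$ arbitrarily. The penalty rises by $\lambda\sum_k\sum_{i<i'\in\mathcal G_k}|u_i-u_{i'}|$. The normal equations give $\sum_{i\in\mathcal G_k}S_i=0$ and a zero gradient in $\boldsymbol\beta$. By convexity, the loss falls by at most

$$\sum_iS_iu_i=\sum_k\frac1{|\mathcal G_k|}\sum_{i<i'\in\mathcal G_k}(S_i-S_{i'})(u_i-u_{i'}).$$

This does not exceed the rise in the penalty. ∎

*Proof of Proposition 3.2.* Up to a constant, the loss of provider $i$ is $n\{B(a_i)-\bar y_i\Theta(a_i)\}$ for fixed functions $B$ and $\Theta$, with $\Theta'=h'/v>0$. If $\bar y_i>\bar y_{i'}$ and $a_i<a_{i'}$, exchanging the two effects lowers the loss and preserves the penalty. Global minimizers therefore preserve the order of the provider means, as in Stokell, Shah, and Tibshirani (2021, Proposition 2).

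Take a large constant $\kappa$ and $y_+\in\mathcal Y\cap[\kappa n,2\kappa n]$. In group $k$, mix the reference distribution $P^{\delta_k^0}$ with the distribution on $\{\min\mathcal Y_0,y_+\}$ having the same mean. Choose the weight to make the variance exactly $v(\delta_k^0)$. The weight is of order $(\kappa n)^{-1}$, and the resulting mass at $y_+$ is of order $(\kappa n)^{-2}$.

A provider observes $y_+$ with probability between $c/n$ and $1/2$. If it does, its mean exceeds $\max\mathcal Y_0$. Otherwise, its mean is at most $\max\mathcal Y_0$. Since $n=o(m)$, both groups contain providers of both kinds with probability tending to one. No order-preserving fit then has the true groups. ∎

### A.5 | Verification of Examples 2 and 3

Let $\mathcal Y=\mathbb R$. If $q_0$ were constant, (A.2) with $P_0=P_1\in\mathcal P(\eta_1)$ would give $D\le0$. The same applies to $q_1$. Both are positive on $\mathbb R$, so $\tau_0,\tau_1>0$.

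For a minimizing pair, (A.7) gives $1=E_{P_0}e^{s\psi+D}\le E_{P_0}q_0\le1$, and similarly for $P_1$. The variances therefore equal $v_0$ and $v_1$. Moreover, the two mutually absolutely continuous distributions are supported on the minimizers of $(1-s)\log q_0+s\log q_1$. As in Nishiyama's argument, the derivative of this function has a cubic numerator, so there are at most two minimizers.

Let $T$ be the distance between the two support points and $\pi_u$ the mass at the upper one. The moment equations are $T(\pi_1-\pi_0)=\Delta$ and $T^2\pi_u(1-\pi_u)=v_u$. Subtracting and adding the last two gives the unique solution in Example 2, and hence (4.1).

For a smaller outcome space, the infimum is attained by compactness. By uniqueness, it equals (4.1) exactly when both support points belong to that space. ∎
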